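# THE RATE OF THE LAW OF LARGE NUMBERS OVER LOWER LAYERS FOR GENERAL DESIGNS AND INTEGRABLE ERRORS

Claude

*Autonomous unpublished manuscript*

Let $\{X_k\}$ be independent centered random variables, and let $\{T_k\}$ be an i.i.d. sequence in $\mathbb R^\beta$, $\beta\ge2$, independent of them. Wright characterized the laws of $T_1$ for which the sums $\sum_{k\le n}X_k\chi_L(T_k)$ obey the strong law uniformly over lower layers $L$. After a monotone change of variables, each such law has a gauge $w$ which bounds the mass near the boundary of a lower layer. We bound the expected supremum by an explicit functional of $w$ and the laws of the $X_k$. Up to constants, the bound is the exact worst case among designs with gauge $w$, for every $n$ and all error laws. This is proved for every gauge if $\beta\ne3$, and for $w(\delta)=\delta^\kappa$, $0<\kappa<1$, if $\beta=3$. For these power gauges and i.i.d. errors, we find the necessary and sufficient moment condition for the almost sure bound $O(n^{1/p})$, $p=1+\kappa/(\beta-1)$, to hold for all designs in the class. It is $E|X_1|^p<\infty$ if $\beta\ge4$, and is strictly stronger in dimensions two and three.

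*Key words and phrases.* Lower layers, maxima of partial sums, bracketing, Marcinkiewicz–Zygmund law, heavy tails.

**1. Introduction.** Fix $\beta\ge2$ and order $\mathbb R^\beta$ coordinatewise. Let $\mathscr L$ be the class of lower layers, the Borel sets which contain, with any point, all smaller points. Let $\{T_k\}$ be i.i.d. with law $\mu$, called the design. Let the errors $\{X_k\}$ be independent, integrable, centered and independent of $\{T_k\}$. We study

$$S_n(L)=\sum_{k=1}^nX_k\chi_L(T_k),\qquad M_n=\sup_{L\in\mathscr L}|S_n(L)|/n,$$

which arises in isotone regression. Suppose for the moment that

$$P[|X_k|\ge y]\le P[Y\ge y]\quad\text{for all }k,y,\text{ where }Y\ge0\text{ and }EY<\infty.\tag{1}$$

Building on DeHardt (1971), Steele (1978) and Smythe (1980), Wright (1981, Theorem 1) proved that $M_n\to0$ a.s. provided

$$\text{no marginal of }\mu,\ \mu\text{ included, has a continuous part which charges an antichain.}\tag{2}$$

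He also showed that (2) is necessary for nondegenerate i.i.d. errors, and that it is equivalent to the convergence to zero of the empirical discrepancy over $\mathscr L$. His theorem does not give the size of $M_n$.

For the uniform design and random signs the size is known. In the plane it is $n^{-1/2}(\log n)^{3/4}$, by Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989). For $\beta\ge3$ it is $n^{-1/\beta}$; see Dudley (1982) and Han (2021). Han's bracketing bound also covers the designs with power gauges defined below, and gives $E(nM_n)=O(n^{1/p})$ for signs. The multiplier inequality of Han and Wellner (2019) carries this over to i.i.d. errors with

$$\int_0^\infty P[|X_1|>y]^{1/p}\,dy<\infty,\tag{3}$$

whereas the evident necessary condition for the almost sure rate is $E|X_1|^p<\infty$. Han and Wellner point out this gap in their general setting. A similar gap in last passage percolation was studied by Ganguly, Ginsburg and Nam (2024) and closed by Baslingker, Spivak and Virág (2026).

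We give a quantitative form of Wright's theorem under no additional hypotheses. Theorem 1 bounds $EM_n$ for every design satisfying (2) and all centered errors, which need not be identically distributed. Theorem 2 shows that the bound is the exact worst case among designs with a given gauge, with a restriction on the gauge when $\beta=3$. Theorem 3 replaces (3) by the exact moment condition for the gauges $\delta^\kappa$, $0<\kappa<1$.

The improvement rests on the fact that the boundary of a lower layer has bounded Dirichlet energy, which all scales must share. For curves this principle goes back to Leighton and Shor; see also Otto, Palmieri and Wagner (2025). Here it is used in every dimension and for singular designs.

**2. Results.** Put $m=\beta-1$ and $\mathbf 1=(1,\dots,1)$. The letters $c,C$ denote positive constants which depend only on $\beta$, and on $\kappa$ where it occurs. We write $\asymp$ for comparability up to such constants.

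A *gauge* is a concave increasing bijection $w$ of $[0,1]$. Put $r_j=w^{-1}(2^{-j})$, so that $r_0=1$ and $r_{j+1}\le r_j/2$. Let $\mathscr P(w)$ be the set of laws on $[0,1]^\beta$ such that

$$\mu\big((L+\delta\mathbf 1)\setminus L\big)\le2\beta\,w(\delta)\qquad(L\in\mathscr L,\ 0<\delta\le1).\tag{4}$$

The factor $2\beta$ is only a normalization: for the uniform law the left side is at most $\beta\delta\le\beta w(\delta)$.

The errors enter through

$$\varphi(x)=\sum_{k=1}^nE\frac{X_k^2}{|X_k|+x},\qquad g(v)=\inf_{x>0}\{x+v\varphi(x)\}.$$

The concave function $g$ measures the sum of the errors over a set of probability $v$. The dimension enters through the convex function on $[0,1]$

$$\Psi(u)=u^2\ \ (\beta=2),\qquad \Psi(u)=\frac{u}{\log(e/u)}\ \ (\beta=3),\qquad\Psi(u)=u\ \ (\beta\ge4).$$

Let $\mathscr U$ be the convex set of sequences $(u_j)_{j\ge1}$ in $[0,1]$ with $\sum\Psi(u_j)\le1$. With $N_j=u_jr_j^{-m}$, define

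$$\Gamma_n(w)=\sup_{u\in\mathscr U}\sum_{j\ge1}N_j\,g(2^{-j}/N_j)=\sup_{u\in\mathscr U}\sum_{j\ge1}\inf_{x>0}\{N_jx+2^{-j}\varphi(x)\},\tag{5}$$

where terms with $N_j=0$ vanish.

EXAMPLE. For random signs, $g(v)\asymp\min(nv,\sqrt{nv})$. Let $w(\delta)=\delta$. If $\beta=2$, a number of order $\log n$ of the terms in (5) matter, and it is best to give each a weight $u_j\asymp(\log n)^{-1/2}$. Thus $\Gamma_n\asymp\sqrt n(\log n)^{3/4}$ for $n\ge2$. If $\beta\ge3$, the terms with $2^{j\beta}\asymp n$ dominate, and $\Gamma_n\asymp n^{1-1/\beta}$. These are the classical rates.

We record some elementary facts. Write $t=z+y\mathbf 1$ with $z\in\mathbf 1^\perp\cong\mathbb R^m$, and identify $t$ with $(z,y)$. Then

$$y'-y\ge|z'-z|\ \Longrightarrow\ t\le t'\ \Longrightarrow\ \beta(y'-y)\ge|z'-z|.\tag{6}$$

Hence a lower layer other than $\emptyset$ and $\mathbb R^\beta$ lies between the open and closed subgraphs of a 1-Lipschitz function $h_L$. Conversely, the subgraph of a $1/\beta$-Lipschitz function is a lower layer.

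Let $\{\varepsilon_k\}$ be independent random signs and put $Z(\mu)=E\sup_L|\sum_{k\le n}\varepsilon_kX_k\chi_L(T_k)|$. Symmetrization gives $Z(\mu)/2\le E(nM_n)\le2Z(\mu)$. For probability measures $\mu$ and $\nu$,

$$\mu\ge\theta\nu\quad\Longrightarrow\quad Z(\mu)\ge\theta Z(\nu).\tag{7}$$

To see this, regard $\mu$ as a mixture with component $\nu$, delete the points from the other component by the contraction principle, and apply Jensen's inequality to the mixture labels.

Finally, suppose that the $T_k$, $k\in I$, are pairwise incomparable and differ from the other sample points. Any of them can be removed from the lower layer which they generate. Removing those with $X_k>0$, or those with $X_k<0$, gives

$$nM_n\ge\tfrac14\sum_{k\in I}|X_k|.\tag{8}$$

THEOREM 1. *Let $\mu$ belong to $\mathscr P(w)$, or be the image of a member of $\mathscr P(w)$ under an order preserving Borel map from $(0,1)^\beta$ to $\mathbb R^\beta$. Then, for all $n$ and all independent centered errors,*

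$$E(nM_n)\le C\,\Gamma_n(w).$$

*Every $\mu$ satisfying (2) is such an image for some gauge $w$.*

PROOF. We begin with three lemmas. Fix a ball $Q^*\subset\mathbb R^m$, depending only on $\beta$, which contains every ball centered in the projection of $[-1,2]^\beta$ with radius at most the diameter of that projection. Call a closed ball $Q$ *$r$-bad* for $h$ if $\sup_Q|h-f|>r$ for every affine $f$. Let $V(h,r)$ be the largest number of disjoint $r$-bad balls in $Q^*$.

LEMMA 1. *If $h$ is 1-Lipschitz, then $(c\,r_j^mV(h,r_j))_{j\ge1}\in\mathscr U$.*

PROOF. Put $u_j=r_j^mV(h,r_j)$. An $r$-bad ball has radius greater than $r$, so $u_j\le C$. Subtract a constant from $h$ and cut it off outside $Q^*$, so that it is $C$-Lipschitz and supported in a fixed ball.

Expand $h=\sum_{i\ge0}\sum_{\alpha\in\Lambda_i}c_\alpha\psi_\alpha$ in compactly supported orthogonal $C^2$ wavelets. For $\alpha\in\Lambda_i$ these have the form $\psi(2^iz-k)$, with the scaling functions included in $\Lambda_0$. The standard coefficient estimates for Lipschitz and $H^1$ functions (Meyer (1992)) are

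$$|c_\alpha|\le C2^{-i}\ \ (\alpha\in\Lambda_i),\qquad\sum_ie_i\le C,\quad\text{where } e_i=2^{(2-m)i}\sum_{\alpha\in\Lambda_i}c_\alpha^2.$$

For a ball $Q$ of radius $s_Q$, let $\alpha(Q,i)$ maximize $|c_\alpha|$ among the $\alpha\in\Lambda_i$ whose supports meet $Q$. On $Q$, approximate level $i$ of the expansion by zero or by its affine Taylor polynomial. The levels with $2^ir>C$ contribute an error of at most $r/2$. So an $r$-bad ball satisfies

$$r\le C\sum_{i:\,2^ir\le C}|c_{\alpha(Q,i)}|\min(1,2^is_Q)^2.\tag{9}$$

For disjoint balls and fixed $\alpha\in\Lambda_i$, a comparison of volumes gives

$$\sum_{Q:\,\alpha(Q,i)=\alpha}\min(1,2^is_Q)^m\le C.\tag{10}$$

Suppose first that $m\ge3$. Some term of (9) is at least $cr(2^ir)^{1/2}$. Assign $Q$ to the corresponding $\alpha$ and put $t_\alpha=2^{-i}(2^i|c_\alpha|)^{2/3}$. Then $\min(1,2^is_Q)^2\ge c(r/t_\alpha)^{3/2}$. Thus $r\le Ct_\alpha$, and by (10) at most $C(t_\alpha/r)^{3m/4}$ disjoint balls are assigned to $\alpha$. Summing over $r=r_j$ and using $2m/3\ge2$, we get

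$$\sum_ju_j\le C\sum_\alpha t_\alpha^m\le C\sum_ie_i\le C.$$

Now let $m\le2$, $r=r_j$ and $N=V(h,r)\ge1$. At least half of $N$ disjoint bad balls have radius at most $CN^{-1/m}$. Summing (9) over these and using (10) gives

$$Nr\le C\sum_\alpha\eta_\alpha|c_\alpha|,\qquad0\le\eta_\alpha\le C,\qquad\sum_{\alpha\in\Lambda_i}\eta_\alpha\le CN\min(1,2^iN^{-1/m})^2,\tag{11}$$

with $\eta_\alpha=0$ on the levels where $2^ir>C$.

If $m=1$ and $2^l\le N<2^{l+1}$, then (11) and the Cauchy–Schwarz inequality give $u_j\le C\sum_i2^{-|i-l|/2}\sqrt{e_i}$. The right side is square summable in $l$. The numbers $u_j\asymp2^lr_j$ which belong to one $l$ decrease geometrically, up to constants. Therefore $\sum u_j^2\le C$.

If $m=2$, put $K=\log(e+1/u_j)$. Then $\sum\eta_\alpha\le CNK$. Let $2^l\le NK<2^{l+1}$, and let $\bar c_l$ be the mean of the $2^l$ largest $|c_\alpha|$. By (11), $r\le CK\bar c_l$, so

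$$u_j/K=NK(r/K)^2\le C2^l\bar c_l^{\,2}.$$

Hardy's inequality gives $\sum_l2^l\bar c_l^{\,2}\le C\sum c_\alpha^2\le C$. The number $v=2^lr_j^2\asymp u_jK$ lies between $cu_j$ and $C\sqrt{u_j}$, and hence $u_j/K\asymp v/\log^2(e+1/v)$. For fixed $l$ this expression decreases geometrically in $j$. Therefore $\sum u_j/\log(e+1/u_j)\le C$. In each case $cu\in\mathscr U$. ∎

The next lemma, with its method of proof, is a weak form of the container lemma of Braverman, Kol, Moran and Saxena (2019). We write $\|\nu\|$ for total mass.

LEMMA 2. *Let $\eta>0$ and let $\nu$ be a finite measure on $\mathbb R^\beta$. There is a family of at most $C(\beta,\eta)$ closed sets such that each closed half-space $H$ contains a member $F$ with $\nu(H\setminus F)\le\eta\|\nu\|$.*

PROOF. The sets $\{f\ge0>f'\}$, with $f,f'$ affine, form a Vapnik–Chervonenkis class. Hence some set $P$, of size bounded in terms of $\beta$ and $\eta$, meets all of those with measure greater than $\eta\|\nu\|/(\beta+1)$. For each $I\subset P$, the affine functions which are nonnegative on $I$ form a polyhedral cone. Fix a generating set of bounded size for it.

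Given $H=\{f\ge0\}$, take $I=P\cap H$. By Carathéodory's theorem, $f$ is a nonnegative combination of at most $\beta+1$ generators $f_i$. Then $F=\bigcap\{f_i\ge0\}$ lies in $H$, and each set $\{f\ge0>f_i\}$ misses $P$. ∎

We now code each lower layer by a sequence of brackets. Covering by sets of equal mass, as below, is a device of Rozenblum (1972).

LEMMA 3. *Let $\mu$ be absolutely continuous, be carried by $[-1,2]^\beta$ and satisfy (4). For $j\ge1$ there are countable sets $\mathscr S_j$ of words, with lengths $\ell(s)$ satisfying $\sum_{s\in\mathscr S_j}e^{-\ell(s)}\le1$, such that the following holds. Each lower layer $L\ne\emptyset,\mathbb R^\beta$ has words $s_j(L)\in\mathscr S_j$, and $s_j(L)$ determines the earlier words and disjoint Borel sets $A_j,B_j$. With $A_0=\emptyset$ and $B_0=\mathbb R^\beta$,*

$$A_{j-1}\subset A_j\subset L\subset A_j\cup B_j,\qquad B_j\subset B_{j-1},\qquad\mu(B_j)\le C2^{-j},$$

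$$\ell(s_j(L))\le C\sum_{i=1}^j\big(1+V(h_L,r_i)\big).$$

PROOF. Suppose that $s_{j-1}$ is given, and let $\nu$ be the restriction of $\mu$ to $B_{j-1}$. If $\nu=0$, change nothing. Otherwise, for each integer $N\ge1$, every point of the projection of $[-1,2]^\beta$ is the center of a ball $Q\subset Q^*$ with $\nu(Q\times\mathbb R)=\|\nu\|/N$. By Besicovitch's theorem, the projection is covered by $b=b(m)$ families of disjoint balls of this kind. Each family has at most $N$ members. Fix such a cover. For each of its balls fix a family as in Lemma 2, for the restriction of $\nu$ to $Q\times\mathbb R$ and $\eta=1/(16b)$. These choices depend only on $s_{j-1}$ and $N$.

Given $L$, take $N=8b(1+V(h_L,r_j))$. The $r_j$-bad balls of the cover carry mass at most $\|\nu\|/8$. On each other ball $Q$, choose an affine $f$ with $|h_L-f|\le r_j$. Let $F^-$ and $F^+$ be the inner approximations of $\{y\le f(z)-2r_j\}$ and $\{y\ge f(z)+2r_j\}$. Over $Q$, the first lies in $L$ and the second in its complement. Move the points of $B_{j-1}\cap F^-$ over $Q$ into $A_j$, and discard the points of $B_{j-1}\cap F^+$ over $Q$. What is left of $B_{j-1}$ is $B_j$.

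The approximations lose mass at most $2\eta b\|\nu\|=\|\nu\|/8$. Six applications of (4) give

$$\mu(B_j)\le\tfrac14\mu(B_{j-1})+\mu\{|y-h_L(z)|<3r_j\}\le\tfrac14\mu(B_{j-1})+12\beta\,2^{-j},$$

so $\mu(B_j)\le24\beta\,2^{-j}$.

Append to the word the number $N$ and, for each ball, either the pair $F^\pm$ or the fact that it is bad. For given $N$ there are at most $e^{CN}$ possibilities. Increase the length by $(C+1)N$. Since $\sum_Ne^{-N}<1$, the condition on the lengths is preserved. ∎

We turn to the inequality of the theorem. The argument is chaining with brackets and truncation, with weights on the brackets as in Andersen, Giné, Ossiander and Zinn (1988).

The variable $M_n$ depends on the design points only through their order relations, and an order preserving map cannot increase it. So let $\mu\in\mathscr P(w)$. By (4) its one-dimensional marginals are continuous. Add to each $T_k$ an independent vector uniform on $[0,\eta]^\beta$. This preserves (4), and a.s. leaves the order relations unchanged for small $\eta$. By dominated convergence we may assume the hypotheses of Lemma 3.

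Condition on $a_k=|X_k|$. Fix $J$ and positive numbers $x_1,\dots,x_J$. Let $J_k$ be the largest $j\in\{0,\dots,J\}$ such that $a_k\le x_i$ for all $1\le i\le j$. For $s\in\mathscr S_j$ put

$$Y_s=\sum_{k:J_k\ge j}\varepsilon_ka_k\chi_{A_j\setminus A_{j-1}}(T_k)+\sum_{k:J_k=j}a_k\chi_{B_j}(T_k).$$

The two trivial lower layers have the same traces on $[-1,2]^\beta$ as suitable half-spaces. For all the others,

$$\sum_k\varepsilon_ka_k\chi_L(T_k)\le\sum_{k:J_k=0}a_k+\sum_{j=1}^JY_{s_j(L)}.\tag{12}$$

The contribution of each index $k$ to $Y_s$ is at most $x_j$ in absolute value, and vanishes unless $T_k\in B_{j-1}$. Since $e^t\le1+t+t^2$ for $|t|\le1$, we have $Ee^{Y_s/x_j}\le e^{d_j/x_j}$, where

$$d_j=C2^{-j}\Big(\sum_{k:J_k=j}a_k+\sum_{k:J_k\ge j}a_k^2/x_j\Big).$$

Using $t^+\le e^t$ and summing over words, we obtain

$$E\sup_{s\in\mathscr S_j}\big(Y_s-d_j-x_j\ell(s)\big)^+\le x_j.\tag{13}$$

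Next,

$$r_j^m\big(1+\ell(s_j(L))\big)\le C\sum_{i\le j}2^{i-j}r_i^m\big(1+V(h_L,r_i)\big).$$

By Lemma 1, and because $\mathscr U$ is convex and stable under shifts, this sequence belongs to $C\mathscr U$ for every $L$. Also, $a_k\le x_j$ when $j\le J_k$, and $a_k>x_{J_k+1}$ when $J_k<J$.

Combine (12) and (13), integrate over the $a_k$, and use $\min(a,a^2/x)\le2a^2/(a+x)$. By symmetry of the signs,

$$Z(\mu)\le C\sup_{u\in\mathscr U}\sum_{j=1}^J\{u_jr_j^{-m}x_j+2^{-j}\varphi(x_j)\}+C2^{-J}\sum_kE|X_k|.$$

The first sum is convex in $x$ and linear in $(u_1,\dots,u_J)$, which ranges over a compact convex set. Take the infimum over $x$, interchange it with the supremum by the minimax theorem, and let $J\to\infty$. This gives $Z(\mu)\le C\Gamma_n(w)$.

For the last assertion we use Wright's theorem. Let $T$ have law $\mu$ and marginal distribution functions $G_i$. Let $\zeta$ be independent of $T$ and uniform on the unit cube. Define $U=U(T,\zeta)$ by

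$$U_i=(1-\zeta_i)G_i(T^{(i)}-)+\zeta_iG_i(T^{(i)}).$$

The map $U(\cdot,\cdot)$ is nondecreasing, the $U_i$ are uniform, and $T^{(i)}=G_i^{-1}(U_i)$ a.s. Put $\omega(\delta)=\sup_LP[U\in(L+\delta\mathbf 1)\setminus L]$. It suffices to show that $\omega(0+)=0$, for then the average of $\delta$ and the least concave majorant of $\omega$ is a suitable gauge.

Suppose that $\omega(0+)>0$. By the Arzelà–Ascoli theorem, $U$ falls with positive probability on a graph $H$ which is a locally uniform limit of graphs of functions $h_L$. No two points of $H$ are strictly ordered in all coordinates. By Lebesgue's density theorem, there are a dyadic cube $Q$ and a Borel set $A$ with $\mu(A)>0$ such that, for $t\in A$, the set $\{v:U(t,v)\in H\}$ fills more than the fraction $1-2^{-\beta}$ of $Q$. This set therefore meets both the lowest and the highest dyadic child of $Q$ in positive measure.

Take an independent copy $(T',\zeta')$. If $P[T,T'\in A,\ T\le T']>0$, then with positive probability $U,U'\in H$ and $U\le U'$. This is impossible, since $U_i\ne U_i'$ a.s. for each $i$. So the sample points in $A$ are a.s. pairwise incomparable. For random signs, (8) now gives $\liminf M_n\ge\mu(A)/4$. By Wright's theorem, (2) fails. ∎

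THEOREM 2. *Let $w$ be any gauge if $\beta\ne3$, and let $w(\delta)=\delta^\kappa$ with $0<\kappa<1$ if $\beta=3$. Then, for all $n$ and all independent centered errors,*

$$c\,\Gamma_n(w)\le\sup_{\mu\in\mathscr P(w)}E(nM_n)\le C\,\Gamma_n(w).$$

*If $\beta\ne3$ and $w(\delta)=\delta$, the lower bound holds for the uniform design.*

PROOF. Only the lower bound is needed, and we may assume that the errors do not all vanish. We construct a measure $\nu$, carried by a fixed bounded set, such that for every Borel function $h$

$$\nu\{h(z)\le y\le h(z)+\delta\}\le Cw(\delta),\qquad 0<\delta\le1.\tag{14}$$

Move $\nu$ into the unit cube by a homothety, which preserves the order and is suppressed below. For small $c$, the sum $\mu$ of $c\nu$ and a suitable multiple of the uniform law belongs to $\mathscr P(w)$. When $\beta\ne3$ and $w(\delta)=\delta$, our $\nu$ will have density at most $C$, so the uniform law itself dominates $c\nu$.

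*The case $\beta\ge4$.* Under $\nu$, let $z$ be uniform on $[0,1]^m$, and let $y$ be independent of it with distribution function $w$. Concavity gives (14). Choose $\lambda>0$ so that

$$\sum_kE|X_k|w(\rho_k)=\lambda,\qquad\rho_k=\min\{1,(|X_k|/\lambda)^{1/m}\}.$$

In (5) take $x=\lambda r_j^m$. If $r_{i+1}<\rho_k\le r_i$, then

$$\sum_{j\ge1}2^{-j}\min\Big(1,\frac{|X_k|}{\lambda r_j^m}\Big)\le2^{-i}+\sum_{j=1}^i2^{-j}2^{-m(i-j)}\le6w(\rho_k).$$

Hence $\Gamma_n(w)\le7\lambda$.

Sample from $\nu$, and select $k$ if $y_k\le\tau\rho_k$, where $\tau$ is a small constant. If $l$ is selected and $T_k\le T_l$, then $|z_k-z_l|\le\beta\tau\rho_l$ by (6). Given $(X_k,T_k)$, the probability that this happens for some $l\ne k$ is at most

$$C\tau^m\sum_lE\rho_l^mw(\rho_l)\le C\tau^m\le\tfrac12.$$

The selected points which lie below no other selected point form an antichain. Its expected weight is at least $\frac12\sum E|X_k|w(\tau\rho_k)\ge\tau\lambda/2$. Now apply (8) and (7).

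For $\beta=2,3$ we build a lower layer scale by scale, as Shor (1986) did for the uniform planar design, and we build the design along with it. Put $\bar g(v)=E|\sum_{k\le n}\varepsilon_kX_k\delta_k|$, where the $\delta_k$ are independent Bernoulli variables with mean $v\le1$. Part (a) of the next lemma is classical; compare Johnson and Schechtman (1989).

LEMMA 4. (a) *$\bar g(v)\ge cg(v)$.*

(b) *For $\sigma\in\{-1,1\}^M$, let $L_\sigma\in\mathscr L$ and let $\nu_1^\sigma,\dots,\nu_M^\sigma\le\mu$ be mutually singular measures. Suppose that $\nu_i^\sigma$ depends only on $\sigma_1,\dots,\sigma_{i-1}$ and has mass $0$ or $v_i$. Then, with $\sigma$ uniformly distributed,*

$$Z(\mu)\ge\sum_i\bar g(v_i)\,E[\sigma_i\nu_i^\sigma(L_\sigma)]/v_i.$$

PROOF. (a) Put $Y_k=|X_k|\delta_k$, $R=(\sum Y_k^2)^{1/2}$ and $x=4ER$. Khintchine's inequality gives $x\le C\bar g(v)$. Since $P[R\le x]\ge3/4$, we have $\prod Ee^{-Y_k^2/x^2}\ge3/(4e)$, and so $\sum E\min(1,Y_k^2/x^2)\le C$. Considering the events on which exactly one $Y_k$ exceeds $x$ gives $ER\ge\frac34\sum E[Y_k;Y_k>x]$. Together these yield $v\varphi(x)\le Cx$.

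(b) Give the sample points independent uniform marks $\theta_k$. Let $W_i^\sigma(A)$ be the sum of the $\varepsilon_kX_k$ with $T_k\in A$ and $\theta_k\le(d\nu_i^\sigma/d\mu)(T_k)$. Let $\gamma_i^\sigma$ be the sign of $W_i^\sigma(\mathbb R^\beta)$, with ties decided by an independent coin attached to $i$. The events $\Omega_\sigma=\{\gamma_i^\sigma=\sigma_i\text{ for all }i\}$ partition the sample space, because these equations determine $\sigma$ recursively. The indicator of $\Omega_\sigma$ is $2^{-M}\prod(1+\sigma_i\gamma_i^\sigma)$.

For fixed $\sigma$, the $W_i^\sigma$ involve disjoint sets of indices. Reversing the signs in one such set, together with its coin, preserves the joint law. So does reversing the unused signs. Therefore

$$E\Big[\sum_k\varepsilon_kX_k\chi_{L_\sigma}(T_k);\,\Omega_\sigma\Big]=2^{-M}\sum_i\sigma_iE[\gamma_i^\sigma W_i^\sigma(L_\sigma)].$$

Given the indices counted in $W_i^\sigma(\mathbb R^\beta)$, their positions are i.i.d. with law $\nu_i^\sigma/v_i$. So the last expectation equals $\bar g(v_i)\nu_i^\sigma(L_\sigma)/v_i$. Sum over $\sigma$. ∎

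*The cases $\beta=2,3$.* Replace $u\in\mathscr U$ by the sequence $c(2^{-j/2}+\sum_i2^{-|i-j|/2}u_i)$, which again lies in $\mathscr U$. The terms of (5) are concave and nondecreasing in $N_j$. At the cost of a constant factor we may therefore assume that

$$u_j\ge c2^{-j/2},\qquad2^{-1/2}\le u_{j+1}/u_j\le2^{1/2}.\tag{15}$$

In particular $N_j\ge c$. Put $v_j=2^{-j}/N_j$. It suffices to find a design with $Z(\mu)\ge c\sum N_jg(v_j)$, where $j$ ranges over a given finite subset of one residue class modulo 8. Call these $j$ the *levels*.

*Step 1: surfaces and cells.* At level $j$ take a cubic grid in $\mathbb R^m$ of spacing $\Delta_j=N_j^{-1/m}$, shifted uniformly at random. Its points in $[0,1]^m$ are the *sites*. Their number is at most $CN_j$ and has mean $N_j$. Define

$$\begin{aligned}K_j&=1,&\phi_j(z)&=\min\{1,(2-4|z|/\Delta_j)^+\}&&(m=1),\\K_j&=\log(e/u_j),&\phi_j(z)&=\min\{1,(2/K_j)\log^+(\Delta_j/(2|z|))\}&&(m=2).\end{aligned}$$

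The translates of $\phi_j$ to the sites do not overlap. The *core* of a site is the ball on which its translate equals 1. The core has radius $\Delta_j/4$ if $m=1$, and $r_j/(2\sqrt e)$ if $m=2$. Let $q_j$ be its volume and let $E_j$ be the union of the cores. Direct computation gives

$$r_j\|\nabla\phi_j\|_\infty\le C,\qquad N_jr_j^2\|\nabla\phi_j\|_2^2\le C\Psi(u_j).\tag{16}$$

If $\Phi_j$ is the sum of the translates, then for each $z$

$$E\Phi_j(z)\le C/K_j,\qquad P[0<\Phi_j(z)\le t]\le CK_jt,\qquad P[z\in E_j]\le N_jq_j.\tag{17}$$

Let $\tau$ be a small constant. Let $\xi_j$ be uniform on $[1,2]$, and give each site a random sign. All shifts, amplitudes $\xi_j$ and signs are independent. Let $f_j$ be $\tau\xi_jr_j$ times the signed sum of the translates of $\phi_j$. Put $h_{<j}=\sum_{l<j}f_l$ and $h=\sum_lf_l$. The *cell* of a site of level $j$ is

$$\{(z,y):z\text{ in the core},\ |y-h_{<j}(z)|\le\tau r_j/2\}.$$

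On the core $|f_j|\ge\tau r_j$, while $\sum_{l>j}r_l\le r_j/255$. Hence all cells are disjoint. Moreover, a cell lies below the graph of $h$ if its sign is $+1$, and above it if its sign is $-1$.

*Step 2: a thin set which contains most of each cell.* Put $\rho_l=r_l/K_l$. By (15), $K_l\le4K_{l+8}$. Thus $\rho_l/\rho_{l+8}\ge2^{4/\kappa}$ if $m=2$, while $\rho_l=r_l$ if $m=1$. In both cases $\rho_l$ drops by a factor of at least 16 from level to level, and for $0\le i\le j$,

$$\#\{\text{levels }l:r_j\le\rho_l\le r_i\}\le1+(j-i)/4.\tag{18}$$

Fix a level $j$ and a point $z$. List, with multiplicity, all sums $\sum\pm|f_l(z)|$ over the levels $l<j$ with $\rho_l\ge r_j$ and $\Phi_l(z)>0$. Call an entry *sparse* if, for every $0\le i\le j$, at most $\tau^{-2}2^{(j-i)/2}$ entries lie within $5r_i$ of it. Let $H_j$ be the set of $(z,y)$ with $y$ within $2r_j$ of a sparse entry. This set does not depend on the signs. For $i\le j$, it meets a vertical segment of length $r_i$ in length at most

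$$4\tau^{-2}r_j2^{(j-i)/2}.\tag{19}$$

We show that the entry given by the actual signs is usually sparse, using a transversality argument in the manner of Peres and Solomyak (1996). Consider another choice of signs which first differs at level $l$. Integrating over $\xi_l$, the two entries are within $5r_i$ with probability at most $\min\{1,5r_i/(\tau r_l\Phi_l(z))\}$. By (17), the integral of this over $\{\Phi_l(z)>0\}$ is at most $C\tau^{-1/2}\min\{1,(r_i/\rho_l)^{1/2}\}$.

There are at most $2^{n(l)}$ such choices, where $n(l)$ counts the levels $l'>l$ with $\rho_{l'}\ge r_j$. By (18) and the geometric decay of $\rho_l$, the expected number of entries within $5r_i$ of the actual one is at most $C\tau^{-1/2}2^{(j-i)/4}$. Markov's inequality, summed over $i$, shows that the actual entry is sparse except with probability $C\tau$.

By (17), the levels with $\rho_l<r_j$ contribute more than $r_j$ to $|h_{<j}(z)|$ with probability at most $C\tau$. Hence

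$$P\big[(z,y)\in H_j\text{ whenever }|y-h_{<j}(z)|\le\tau r_j/2\big]\ge1-C\tau.\tag{20}$$

*Step 3: the lower layer.* We use Lipschitz truncation (Acerbi and Fusco (1984)). If $\mathcal M$ is the Hardy–Littlewood maximal operator, then

$$|h(z)-h(z')|\le C|z-z'|\big(\mathcal M|\nabla h|(z)+\mathcal M|\nabla h|(z')\big).$$

So for a small constant $c_0$, $h$ is $1/\beta$-Lipschitz on $G=\{\mathcal M|\nabla h|\le c_0\}$. Extend it from $G$ with the same Lipschitz constant, and let $L_\sigma$ be the subgraph of the extension.

By (16) and the independence of the signs, $E\|\nabla(h-f_j)\|_2^2\le C\tau^2$ and $|\nabla f_j|\le C\tau$. For small $\tau$, the complement of $G$ therefore lies in $\{\mathcal M|\nabla(h-f_j)|>c_0/2\}$. By the maximal inequality this set has expected volume at most $C\tau^2$. Both this set and the event in (20) are independent of the shift at level $j$.

For a cell $D$, let $b(D)$ be the fraction of its volume which lies outside $H_j$ or over the complement of $G$. All cores lie in a fixed bounded set, so the last bound in (17) gives

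$$E\sum_{D\text{ of level }j}b(D)\le C\tau N_j\le N_j/8,\tag{21}$$

where $\tau$ is now fixed small enough.

*Step 4: the design.* Let $\nu$ have density

$$\max_j\ \frac{v_j}{\tau r_jq_j}\,\chi_{E_j}(z)\chi_{H_j}(z,y).$$

It depends on the shifts and amplitudes but not on the signs. It is enough to check (14) for $\delta=r_i$. By (19), the levels $j\ge i$ contribute at most $C\sum_{j\ge i}2^{-j}2^{(j-i)/2}\le C2^{-i}$.

If $m=1$, the maximum of the densities of the levels $j<i$ is at most $C2^{-i}/r_i$, because $2^{-j}/r_j$ is nondecreasing. These levels thus contribute at most $C2^{-i}$. If $m=2$, they contribute at most $C\sum_{j<i}2^{-j}r_i/r_j$, which is at most $C2^{-i}$ because $\kappa<1$. This proves (14). Let $\mu\ge c_1\nu$ be the resulting design.

*Step 5: conclusion.* Fix the shifts and amplitudes, and order the sites by level. If at least half of a cell $D$ of level $j$ lies in $H_j$, let $\nu_D$ be uniform on $D\cap H_j$ with mass $v_j'=c_1v_j/2$. Otherwise let $\nu_D=0$. These measures satisfy the hypotheses of Lemma 4(b).

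Over $G$, a point of $D$ belongs to $L_\sigma$ exactly when the sign $\sigma_D$ is $+1$. Whether or not $\nu_D$ vanishes, it follows that

$$\sigma_D\big(\nu_D(L_\sigma)-\tfrac12\|\nu_D\|\big)/v_j'\ge\tfrac12-2b(D).$$

The variable $\sigma_D\|\nu_D\|$ has mean zero. Apply Lemma 4, average over the shifts and amplitudes, and use (21). This gives

$$EZ(\mu)\ge\tfrac14\sum_jN_j\bar g(v_j')\ge c\sum_jN_jg(v_j).$$

Some choice of shifts and amplitudes therefore yields the required design. ∎

We now pass to almost sure rates. For i.i.d. errors distributed as $X$, and for $p>1$, put

$$b_i=E[\,|X|^p;\ 2^i\le|X|<2^{i+1}],\qquad i\in\mathbb Z.$$

THEOREM 3. *Let $w(\delta)=\delta^\kappa$ with $0<\kappa<1$, let $p=1+\kappa/(\beta-1)$, and let the errors be i.i.d. and centered. Then $nM_n=O(n^{1/p})$ a.s. for every $\mu\in\mathscr P(w)$ if and only if*

$$\sum_ib_i^{2/(p+1)}<\infty\ \ (\beta=2),\qquad\sum_ib_i\log^{p-1}(e+1/b_i)<\infty\ \ (\beta=3),\qquad\sum_ib_i<\infty\ \ (\beta\ge4).\tag{22}$$

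PROOF. The passage from means to sample paths is standard; compare de Acosta (1981).

LEMMA 5. *Let $1\le p<2$, and suppose that (1) holds with $EY^p<\infty$. For any design, $\max_{l\le n}lM_l=E(nM_n)+o(n^{1/p})$ a.s. as $n\to\infty$ through powers of 2.*

PROOF. Replace $X_1,\dots,X_n$ by their centered truncations at $n^{1/p}$. Summing over powers of 2, we have $\sum nP[Y>n^{1/p}]<\infty$. Also $nE[Y;Y>n^{1/p}]=o(n^{1/p})$. So the replacement changes the maximum, a.s., and the expectation by $o(n^{1/p})$.

After the replacement, the Efron–Stein inequality gives $\operatorname{Var}(nM_n)\le nE\min(Y,n^{1/p})^2$. Divided by $n^{2/p}$, this is summable over powers of 2. Since $lM_l$ is a submartingale, the inequalities of Chebyshev and Doob and the Borel–Cantelli lemma finish the proof. ∎

Assume that $X$ is nondegenerate. Put $p'=p/(p-1)$, so that $r_j^{-m}=2^{j(p'-1)}$, and let

$$\Xi=\sup\Big\{\sum_{i\in\mathbb Z}u_i^{1/p'}b_i^{1/p}:\ 0\le u_i\le1,\ \sum\Psi(u_i)\le1\Big\}.$$

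The indices $i\le0$ contribute at most 4.

*Condition (22) is equivalent to $\Xi<\infty$.* For $\beta\ne3$ this is Hölder's inequality and its converse. For $\beta=3$ write $K(b)=\log(e+1/b)$. Separating the cases $u\le bK(b)^p$ and $u>bK(b)^p$ gives

$$u^{1/p'}b^{1/p}\le bK(b)^{p-1}+u/K(u),$$

so (22) implies $\Xi<\infty$.

Suppose that (22) fails. If $b_i\not\to0$, then clearly $\Xi=\infty$. Otherwise fix $t\in(0,1)$ and take $u_i=tb_iK(b_i)^p$ on a block of large indices for which $t\sum b_iK(b_i)^{p-1}$ lies between $c$ and $2c$. For small $c$ this is admissible, and it gives $\Xi\ge ct^{-1/p}$. Let $t\to0$.

*We have $\Gamma_n(w)\le C\,\Xi\,n^{1/p}$.* Take $u$ satisfying (15), and define $x_j$ by $N_jx_j=2^{-j}\varphi(x_j)$. The $j$th term of (5) is at most

$$2N_jx_j=2n^{1/p}u_j^{1/p'}B(x_j)^{1/p},\qquad B(x)=E\frac{x^{p-1}X^2}{|X|+x}.$$

The numbers $\varphi(x_j)/x_j=u_j2^{jp'}$ at least double at each step, and $x\varphi(x)$ is nondecreasing. So $x_{j+1}\le x_j/\sqrt2$, and each interval $[2^i,2^{i+1})$ contains at most two of the $x_j$. On that interval $B(x)\le C\sum_l2^{-\eta|l|}b_{i+l}$, where $\eta=\min(p-1,2-p)>0$. Take $p$th roots and sum, first over $j$ and then over $l$. This proves the claim.

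*If $\Xi=\infty$, then $n^{-1/p}\Gamma_n(w)\to\infty$.* Fix $u\in\mathscr U$ satisfying (15), and fix finitely many $i\ge1$ with $\pi_i=P[2^i\le|X|<2^{i+1}]>0$. For large $n$ choose $j=j(i)\ge1$ with $2^{jp'}\asymp n\pi_i/u_i$. Then $N=u_ir_j^{-m}\asymp2^{-j}n\pi_i$. Separating $x\ge2^i$ from $x<2^i$ gives

$$\inf_x\{Nx+2^{-j}\varphi(x)\}\ge c2^iu_ir_j^{-m}\asymp n^{1/p}u_i^{1/p'}b_i^{1/p}.$$

If several $i$ share one $j$, keep only the largest. This loses a constant factor, since $2^iu_i$ grows geometrically by (15). Placing each retained $u_i$ in position $j(i)$ gives a member of $\mathscr U$. Hence $\liminf n^{-1/p}\Gamma_n(w)\ge c\sum u_i^{1/p'}b_i^{1/p}$, and this can be made arbitrarily large.

Now suppose that (22) holds. Then $E|X|^p<\infty$, and Theorem 1 and Lemma 5 give the stated rate.

Conversely, suppose that the rate holds throughout $\mathscr P(w)$. Taking $L=\mathbb R^\beta$ gives $X_n=O(n^{1/p})$ a.s., so $E|X|^p<\infty$. Since $E(nM_n)$ is nondecreasing, Lemma 5 gives $E(nM_n)=O(n^{1/p})$ for each $\mu\in\mathscr P(w)$. If (22) failed, Theorem 2 would provide $\mu_l\in\mathscr P(w)$ and sample sizes $n_l$ at which $Z(\mu_l)\ge4^ln_l^{1/p}$. By (7), the design $\sum_{l\ge1}2^{-l}\mu_l\in\mathscr P(w)$ would violate that bound. ∎

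Condition (3) is equivalent to $\sum b_i^{1/p}<\infty$, so it is strictly stronger than (22) in every dimension. If $P[|X|>y]\sim y^{-p}(\log y)^{-s}$, then (3) requires $s>p$. The exact condition is $s>(p+1)/2$ in the plane and $s>1$ for $\beta\ge3$. Dimension three is distinguished by $b_i\asymp i^{-1}(\log i)^{-s}$, for which (22) requires $s>p$ if $\beta=3$ and only $s>1$ if $\beta\ge4$.

Wright's law of large numbers is the qualitative case of Theorem 1. Under (1), the $j$th term of (5) is at most $2^{-j}nEY$, and for fixed $j$ it is $o(n)$ uniformly in $u$. Thus $\Gamma_n(w)=o(n)$ for every gauge, and Lemma 5 with $p=1$ gives $M_n\to0$ a.s. With random signs as errors, symmetrization also bounds the mean empirical discrepancy by $C\Gamma_n(w)/n$.

Theorems 2 and 3 describe the worst case in $\mathscr P(w)$; a particular design in the class may converge faster. For $\beta=3$ we have not proved that the bound of Theorem 1 is attained for gauges other than $\delta^\kappa$, $0<\kappa<1$.
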